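# Hölder bounds for almost commuting matrices, with applications to perplectic and symplectic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X,Y\in \mathbf M_n(\mathbb C)$, $n\ge2$, be arbitrary matrices of norm at most one and let $\varepsilon=\|XY-YX\|$. We prove that $(X,Y)$ lies within $C_n\varepsilon^{1/L}$ of a commuting pair, where $L\le 9n^{5/2}$. The general effective Łojasiewicz inequality gives an $L$ that is exponential in $n^2$. We also prove that one unitary similarity makes $X$ and $Y$ triangular up to an error $C_n\varepsilon^{1/L'}$ with $L'\le 13\sqrt n$, and that the order $\sqrt n$ is optimal. For the perplectic and the symplectic scalar product we deduce a bound with exponent $1/L$ for the distance to normality. It holds for the doubled matrix $A\oplus A$ whenever $\|A\|\le1$, and for $A$ itself on compact sets where $A+A^\star$ has no multiple real eigenvalue.

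## 1. Introduction

Let $B$ be one of the matrices
$$R_n=[\delta_{i+j,\,n+1}]_{i,j=1}^n\qquad\text{or}\qquad J_n=\begin{bmatrix}&I_{n/2}\\-I_{n/2}&\end{bmatrix}\quad(n\text{ even}).$$
They define the perplectic and the symplectic scalar product $x^HBy$ on $\mathbb C^n$. The adjoint of $A\in\mathbf M_n(\mathbb C)$ is $A^\star=B^{-1}A^HB$, and $A$ is $B$-normal if it commutes with $A^\star$. Classifying $B$-normal matrices includes classifying all pairs of commuting matrices [9]. Nevertheless, de la Cruz and Saltenberger [4] showed that a generic $B$-normal matrix is $B$-unitarily similar to a sparse matrix, namely an $X$-form for $R_n$ and a four-diagonal form for $J_n$.

Their reduction starts from the exact relation $AA^\star=A^\star A$. We ask what remains when this relation holds only up to a small error. As with classification, the question contains a problem about arbitrary pairs of matrices:

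> *If $\|X\|,\|Y\|\le 1$ and $\|XY-YX\|=\varepsilon$, how far is $(X,Y)$ from a commuting pair, and how far from a simultaneously triangularizable pair?*

The following is known.

(a) If $X$ is Hermitian, the distance to a commuting pair is $O(\sqrt{n\varepsilon})$ [19]. If both matrices are Hermitian, there is a bound independent of $n$ [16], and it can be taken to be $O(\sqrt\varepsilon)$ [12].

(b) For arbitrary matrices there is no bound that tends to zero with $\varepsilon$ uniformly in $n$ [3]; see also [21]. For fixed $n$ the distance does tend to zero [17].

(c) For fixed $n$, Łojasiewicz's inequality gives a bound $C_n\varepsilon^{1/L}$. Its effective version [11] yields an $L$ that is exponential in $n^2$. For general systems of quadratic equations, exponential growth cannot be avoided.

(d) Bernstein [1] found one approximate common eigenvector with error $O(\varepsilon^{1/n})$. Repeated deflation multiplies these exponents, so it gives a triangular form only with an exponent like $1/n!$.

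We prove polynomial bounds for both distances. Let $s$ be the least nonnegative integer with $\binom{s+2}{2}\ge n$, so that $s<\sqrt{2n}$, and put
$$K=4s+1,\qquad L=K(n^2+1).\tag{1}$$
For $n\ge2$ we have $2K\le13\sqrt n$ and $L\le 9n^{5/2}$. Write $\mathcal C_n$ for the set of commuting pairs and $\mathcal T_n$ for the set of simultaneously triangularizable pairs. Our main results, Theorems 2 and 5, are
$$\operatorname{dist}\big((X,Y),\mathcal T_n\big)\le C_n\,\varepsilon^{1/(2K)},\qquad \operatorname{dist}\big((X,Y),\mathcal C_n\big)\le C_n\,\varepsilon^{1/L}.$$
We know of no earlier polynomial bound in the literature for either problem. For $n\ge8$, neither $2K$ nor $L$ can be replaced by a number $\le\sqrt{n/2}$ (Theorem 3). Thus the first exponent has the right order. We do not determine the order of the second, and our proofs give no estimate for $C_n$.

The proofs cut the relevant variety by a generic linear space through the given pair. We show that the eigenvalues at every intersection point are well separated in terms of its distance from the given pair. This uses the symplectic structure for which the eigenvalues of $X$ and $Y$ are conjugate coordinates, an idea going back to [13]. We then apply two structure theorems.

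For triangular forms we use the theorem of Gan and Ginzburg [5] that $XY-YX+uv=0$ defines a complete intersection, and we count solutions by Bézout's theorem. For commuting pairs we use Ginzburg's theorem [8] that the normalized isospectral commuting variety is Gorenstein. We combine it with a trace formula of the kind used for the effective Nullstellensatz, see e.g. [14]. Recent related work treats constructive perturbations of exactly commuting pairs [6] and normality of the commuting scheme [20]. We use neither reducedness nor normality of that scheme.

Section 2 sets up the generic sections. Section 3 treats triangular forms and Section 4 treats commuting pairs. Section 5 returns to $B$-normal matrices, and Section 6 lists what remains open.

## 2. Basic definitions and notation

Throughout, $n\ge 2$ and $[X,Y]=XY-YX$. For complex matrices, $\|\cdot\|$ is the spectral norm, and the norm of a tuple is the largest norm of its members. The constant $C_n$ depends only on $n$ and may change from line to line.

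### 2.1. Puiseux series

Let $\mathbb K=\bigcup_{e\ge1}\mathbb C((t^{1/e}))$ be the algebraically closed field of Puiseux series. Put $|f|=2^{-r}$ if $t^r$ is the lowest power occurring in $f$, and $|0|=0$. Then $|f+g|\le\max(|f|,|g|)$, and every nonzero complex number has absolute value $1$. Let $\mathcal O=\{f:|f|\le1\}$.

For a vector, matrix or tuple over $\mathbb K$, $|\cdot|$ denotes the largest absolute value of an entry. This norm is submultiplicative and invariant under $\mathbf{Gl}_n(\mathcal O)$, and $|yw|=|y||w|$ for a column $y$ and a row $w$. Gaussian elimination with pivoting gives two further facts. Every rectangular matrix becomes diagonal after multiplication on both sides by matrices invertible over $\mathcal O$. Every complete flag in $\mathbb K^n$ is spanned by the columns of a matrix in $\mathbf{Gl}_n(\mathcal O)$.

**Lemma 1.** *Let $Z\subseteq\mathbb C^N$ be a nonempty algebraic set, $g$ a polynomial map and $\theta$ a positive integer. Suppose that for every $x\in\mathcal O^N$ there is $p\in Z(\mathbb K)$ with $|x-p|^\theta\le|g(x)|$. Then on each bounded subset of $\mathbb C^N$ we have $\operatorname{dist}(x,Z)^\theta\le C\|g(x)\|$ for some constant $C$.*

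*Proof.* Use Euclidean norms and suppose the claim fails on the ball of radius $r$. Then for every $c>0$ there is an $x$ with $\|x\|\le r$ and $\|g(x)\|<c\|x-p\|^\theta$ for all $p\in Z$. By the Tarski–Seidenberg principle [2], this also holds over the real closed field of real Puiseux series, in which $t$ is a positive infinitesimal. Taking $c=t$ gives $x\in\mathcal O^N$ with $x\ne p$ and $|g(x)|\le|t||x-p|^\theta$ for all $p\in Z(\mathbb K)$. This contradicts the hypothesis. ∎

### 2.2. Basic properties of two varieties

For a column $u$ and a row $v$ of length $n$, put
$$\mu(X,Y,u,v)=[X,Y]+uv,\qquad \mathcal M_n=\mu^{-1}(0).$$
We treat $Z=\mathcal M_n$ and $Z=\mathcal C_n$ together. In the second case $u$ and $v$ are omitted from all formulas. Let $N$ be the number of coordinates of the ambient space and let $d=\dim Z$.

For $p=(X,Y,u,v)$ and a matrix $W$, write
$$W\cdot p=([W,X],\,[W,Y],\,Wu,\,-vW).$$
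We call $p\in Z$ *regular* if $X$ and $Y$ each have $n$ distinct eigenvalues and, in the case $Z=\mathcal M_n$, if moreover $W\cdot p=0$ only for $W=0$. This is a Zariski open condition defined over $\mathbb Q$. The following results are known.

**Theorem 1.**

(a) [7, 18] *The variety $\mathcal C_n$ is irreducible of dimension $n^2+n$. In particular, its regular points are dense.*

(b) [5, Thm. 1.1.2, Lem. 2.5.1, Lem. 2.6.1] *Every component of $\mathcal M_n$ has dimension $n^2+2n$, and the regular points are dense in $\mathcal M_n$.*

(c) [10, 15] *Over an algebraically closed field, two matrices whose commutator has rank at most one are simultaneously triangularizable.*

Let $p\in\mathcal M_n(\mathbb K)$ be regular and diagonalize $X$. The diagonal of $\mu(p)=0$ gives $u_av_a=0$, and regularity excludes $u_a=v_a=0$. Order the basis so that $u_a\neq0$ exactly for $a\le k$. The off-diagonal equations then give
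$$X=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad Y=\begin{bmatrix}\operatorname{diag}(\nu_1,\dots,\nu_k)&*\\0&\operatorname{diag}(\nu_{k+1},\dots,\nu_n)\end{bmatrix},\tag{2}$$
and $v_a\ne0$ exactly for $a>k$. At a regular point of $\mathcal C_n$, both matrices are diagonal in such a basis.

In either case put $z_a=(\lambda_a,\nu_a)$, and let $P_a$ and $Q_a$ be the spectral projectors of $X$ and $Y$. They are triangular in the basis of (2), so $\operatorname{tr}(P_aQ_b)=\delta_{ab}$. Norms always refer to the original basis.

On vectors $\xi=(\dot X,\dot Y,\dot u,\dot v)$ and $\xi'=(\dot X',\dot Y',\dot u',\dot v')$ define
$$\omega(\xi,\xi')=\operatorname{tr}(\dot X\dot Y'-\dot Y\dot X')+\dot v'\dot u-\dot v\dot u'.$$
The matrix of $\omega$ is a signed permutation matrix, so $\omega$ identifies $\mathbb K^N$ isometrically with its dual. Direct calculation gives
$$\omega(W\cdot p,\xi)=\operatorname{tr}\big(W\,d\mu_p(\xi)\big),\qquad d\mu_p(W\cdot p)=[W,\mu(p)].\tag{3}$$
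Let $p$ be regular and put $T_p=\ker d\mu_p$. By (3), the $\omega$-orthogonal complement of $T_p$ is
$$T_p^\omega=\{W\cdot p:W\in\mathbf M_n(\mathbb K)\}\subseteq T_p.\tag{4}$$
It has dimension $n^2$ for $\mathcal M_n$ and $n^2-n$ for $\mathcal C_n$. Hence $\dim T_p=d$, and $T_p$ is the tangent space of $Z$.

The differentials of the eigenvalues are
$$d\lambda_a(\xi)=\operatorname{tr}(P_a\dot X),\qquad d\nu_a(\xi)=\operatorname{tr}(Q_a\dot Y),$$
and they vanish on $T_p^\omega$. Let $D$ be any derivation of the field $\mathbb K$, applied entrywise. Then $Dp\in T_p$, because $\mu$ has integer coefficients. Applying $D$ to the eigenvector equations gives $D\lambda_a=d\lambda_a(Dp)$ and $D\nu_a=d\nu_a(Dp)$.

### 2.3. Generic linear sections

Fix $x\in\mathcal O^N\setminus Z(\mathbb K)$. The coefficients of the series in $x$ generate a countable field $k_0\subset\mathbb C$. Choose a complex $d\times N$ matrix $\ell$ whose entries are algebraically independent over $k_0$, and put
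$$F=\{p\in Z(\mathbb K):\ell p=\ell x\},\qquad \rho_p=|p-x|>0.$$
We say that a derivation $D$ is *bounded by $\gamma$* if $|Df|\le\gamma|f|$ for all $f\in\mathbb K$.

**Lemma 2.** *The morphism $\ell:Z\to\mathbb C^d$ is finite, and $Z\cap\ker\ell=\{0\}$. Every $p\in F$ has the following properties.*

(a) *The point $p$ is regular and lies in $\mathcal O^N$. In particular, $\rho_p\le1$ and $|z_a|\le1$.*

(b) *The map $\ell:T_p\to\mathbb K^d$ is a bijective isometry.*

(c) *For each $\xi\in T_p$ there is a derivation $D$ of $\mathbb K$ with $Dp=\xi$ that is bounded by $|\xi|/\rho_p$.*

*Proof.* The variety $Z$ is a cone of dimension $d$ defined over $\mathbb Q$, and $\ell$ is generic over $\mathbb Q$. This gives the first two assertions. The coordinates of $p\in F$ are therefore integral over $\mathbb C[\ell x]\subseteq\mathcal O$, so they lie in $\mathcal O$.

Let $\mathbb K_0$ be the field of Puiseux series with coefficients in $k_0$. Comparing powers of $t$ shows that the entries of $\ell$ are algebraically independent over $\mathbb K_0$. The nonregular points form a set $Z'$ of dimension less than $d$. For each $p'\in Z'(\mathbb K)$, the equation $\ell'(p'-x)=0$ imposes $d$ independent conditions on a matrix $\ell'$, since $p'\neq x$. Hence all such $\ell'$ lie in a hypersurface defined over $\mathbb K_0$, which cannot contain $\ell$. This proves (a).

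Extend $\partial/\partial\ell_{ab}$ to a derivation $\partial_{ab}$ of $\mathbb C$ that vanishes on $k_0$, and let it act on $\mathbb K$ coefficientwise. It is bounded by $1$ and annihilates $x$. Choose $b$ with $|p_b-x_b|=\rho_p$ and put
$$D_a=-(p_b-x_b)^{-1}\partial_{ab},\qquad a=1,\dots,d.$$
Applying $\partial_{ab}$ to $\ell(p-x)=0$ shows that $\ell(D_ap)$ is the $a$-th unit vector. Moreover, $|D_ap|=|D_a(p-x)|\le1$.

Thus the vectors $D_ap$ form a basis of $T_p$, and $\xi=\sum_a(\ell\xi)_aD_ap$ for $\xi\in T_p$. It follows that $|\xi|\le|\ell\xi|\le|\xi|$, which is (b). For (c), take $D=\sum_a(\ell\xi)_aD_a$. ∎

By (b), the map $\pi=(\ell|_{T_p})^{-1}\ell$ projects $\mathbb K^N$ onto $T_p$ along $\ker\ell$, and $|\pi|\le1$. By (c), the eigenvalues of $X$ cannot vary quickly along $T_p$. The next lemma converts this into freedom to move the eigenvalues of $Y$.

**Lemma 3.** *Let $p\in F$, $c\in\mathbb Z^n$ and $\lambda_c=\sum_ac_a\lambda_a$. There is a derivation $D$, bounded by $|\lambda_c|/\rho_p^2$, with $D\lambda_a=0$ and $D\nu_a=c_a$ for all $a$. The same holds with $\lambda$ and $\nu$ interchanged.*

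*Proof.* The vector $\zeta=(0,\sum_ac_aP_a,0,0)$ lies in $T_p$ and satisfies
$$\omega(\cdot,\zeta)=d\lambda_c,\qquad d\lambda_a(\zeta)=0,\qquad d\nu_a(\zeta)=c_a.$$
By Lemma 2(c), $|d\lambda_c(\xi)|\le|\lambda_c||\xi|/\rho_p$ for $\xi\in T_p$. Hence $d\lambda_c\circ\pi=\omega(\cdot,\zeta')$ for a vector $\zeta'$ with $|\zeta'|\le|\lambda_c|/\rho_p$.

The difference $\zeta'-\zeta$ lies in $T_p^\omega$. By (4), $\zeta'$ lies in $T_p$ and has the same eigenvalue differentials as $\zeta$. Now apply Lemma 2(c) to $\zeta'$. For the second assertion, use $\zeta=(\sum_ac_aQ_a,0,0,0)$ and the functional $\omega(\zeta,\cdot)$. ∎

**Lemma 4.** *Let $p\in F$.*

(a) *For $a\ne b$ we have $|\lambda_a-\lambda_b|\,|\nu_a-\nu_b|\ge\rho_p^2$.*

(b) *There are polynomials $f_1,\dots,f_n$ in two variables with $f_a(z_b)=\delta_{ab}$, whose coefficients lie in $\mathbb Q(z_1,\dots,z_n)$ and have absolute value at most $\rho_p^{-2s}$.*

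*Proof.* (a) Use Lemma 3 with $c_a=1$, $c_b=-1$ and all other entries zero. Then $D(\nu_a-\nu_b)=2$, and $|2|=1$.

(b) Fix $a$ and let $\mathbb E=\mathbb Q(z_b:b\ne a)$. Since $\binom{s+2}2>n-1$, some nonzero polynomial $f$ over $\mathbb E$ of degree at most $s$ vanishes at all $z_b$ with $b\ne a$. Scale $f$ so that its largest coefficient has absolute value $1$.

Translation by $z_a\in\mathcal O^2$ preserves the largest absolute value of the coefficients. Hence $|(\partial_1^i\partial_2^jf)(z_a)|=1$ for some $i,j$ with $i+j\le s$.

Lemma 3 gives derivations $D_1,D_2$ that are bounded by $\rho_p^{-2}$, vanish on $\mathbb E$, and satisfy $D_1z_a=(1,0)$ and $D_2z_a=(0,1)$. Therefore
$$1=\big|D_1^iD_2^j\big(f(z_a)\big)\big|\le\rho_p^{-2s}|f(z_a)|.$$
Take $f_a=f/f(z_a)$. ∎

## 3. A triangular form for almost commuting matrices

In this section $Z=\mathcal M_n$. We first bound the inverse Jacobian of $\mu$ at the points of $F$. A count of solutions then leads to Theorem 2.

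**Proposition 1.** *For $p\in F$, the restriction $\Lambda_p$ of $d\mu_p$ to $\ker\ell$ is a bijection onto $\mathbf M_n(\mathbb K)$, and its inverse has norm at most $\rho_p^{-K}$.*

*Proof.* Write $p=(X,Y,u,v)$ and $\rho=\rho_p$. Put $E_a=f_a(X,Y)$, with each monomial written in the order $X^iY^j$. In the basis of (2), $E_a$ is block upper triangular, and its block diagonal part is the $a$-th diagonal matrix unit. Hence
$$G:=\sum_{a\le k}E_a=\begin{bmatrix}I_k&*\\0&0\end{bmatrix}.$$
Define $\Pi_a=E_aG$ for $a\le k$ and $\Pi_a=(I-G)E_a$ for $a>k$. Block multiplication shows that each $\Pi_a$ has rank one and that
$$\sum_a\Pi_a=I,\qquad \Pi_au\ne0\ \ (a\le k),\qquad v\Pi_a\ne0\ \ (a>k).$$
By Lemma 4(b), $|\Pi_a|\le\rho^{-4s}$.

Let $W\in\mathbf M_n(\mathbb K)$ and $\gamma=|W\cdot p|/\rho$. By Lemma 2(c), there is a derivation $D$ with $Dp=W\cdot p$ that is bounded by $\gamma$. It annihilates all the $z_b$, hence all coefficients of the $f_a$. Therefore $D\Pi_a=[W,\Pi_a]$.

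For $a\le k$, the column $y=\Pi_au$ satisfies $Dy=Wy$, so $|Wy|\le\gamma|y|$. Since $y$ spans the range of $\Pi_a$, we obtain $|W\Pi_a|\le\gamma|\Pi_a|$.

For $a>k$, the row $w=v\Pi_a$ satisfies $Dw=-wW$, and in the same way $|\Pi_aW|\le\gamma|\Pi_a|$. Since $W\Pi_a=\Pi_aW+D\Pi_a$, again $|W\Pi_a|\le\gamma|\Pi_a|$. Summing over $a$ gives
$$|W|\le\gamma\rho^{-4s}=\rho^{-K}|W\cdot p|.\tag{5}$$

By (3), $d\mu_p$ is the transpose of $W\mapsto W\cdot p$. Bringing this map to diagonal form over $\mathcal O$, we see from (5) that $d\mu_p$ has a right inverse of norm at most $\rho^{-K}$. Composing with $I-\pi$ gives a right inverse with the same bound and with values in $\ker\ell$. Finally, $\dim\ker\ell=N-d=n^2$. ∎

**Proposition 2.** *For every $x\in\mathcal O^{2n^2+2n}$ there is $p\in\mathcal M_n(\mathbb K)$ with $|x-p|^{2K}\le|\mu(x)|$.*

*Proof.* We may assume $\mu(x)\ne0$. For any matrix $M$, the equation $\mu=M$ is a system of $n^2$ quadratic equations on the $n^2$-dimensional affine space $x+\ker\ell$. It has no solutions at infinity, since $\mathcal M_n\cap\ker\ell=\{0\}$. By Bézout's theorem it has exactly $2^{n^2}$ solutions, counted with multiplicity. For $M=0$ they are all simple by Proposition 1. Thus $F$ has $2^{n^2}$ elements.

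Put $M=\mu(x)$ and $r_p=\rho_p^K$. Suppose, contrary to the claim, that $|M|<r_p^2$ for every $p\in F$. Consider the balls
$$\mathcal B_p=\{p+h:h\in\ker\ell,\ |h|<r_p\}.$$
Since $\mu$ is homogeneous quadratic, we have
$$\mu(p+h)=\Lambda_ph+\mu(h),\qquad |\mu(h)-\mu(h')|\le\max(|h|,|h'|)\,|h-h'|.$$
Also $|\Lambda_ph|\ge r_p|h|$ by Proposition 1. So $\mu$ is injective on $\mathcal B_p$, and $\mathcal B_p$ contains no point of $F$ other than $p$. Ultrametric balls are nested or disjoint, so the $\mathcal B_p$ are pairwise disjoint. None of them contains $x$, because $r_p\le\rho_p$.

The map $h\mapsto\Lambda_p^{-1}(M-\mu(h))$ sends the ball $|h|\le|M|/r_p$ to itself and has Lipschitz constant at most $|M|/r_p^2<1$. All data lie in one complete field $\mathbb C((t^{1/e}))$, so the map has a fixed point. Hence each $\mathcal B_p$ contains a solution of $\mu=M$. Together with $x$ this gives $2^{n^2}+1$ distinct solutions, a contradiction. ∎

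**Theorem 2.** *Let $X,Y\in\mathbf M_n(\mathbb C)$ satisfy $\|X\|,\|Y\|\le1$, and put $\varepsilon=\|[X,Y]\|$. There are $X',Y'$ with $\operatorname{rank}[X',Y']\le1$ and*
$$\|X-X'\|,\ \|Y-Y'\|\le C_n\,\varepsilon^{1/(2K)}.$$
*In particular, there is a unitary matrix $U$ for which the strictly lower triangular parts of $U^HXU$ and $U^HYU$ have norm at most $C_n\varepsilon^{1/(2K)}$.*

*Proof.* Apply Lemma 1 and Proposition 2 to the point $(X,Y,0,0)$. By Theorem 1(c), the resulting matrices $X',Y'$ have a common invariant complete flag. Let the columns of $U$ be an orthonormal basis adapted to it. ∎

### 3.1. Sharpness of the exponent

We use weighted shifts on a discrete torus, in the spirit of [21]. Their commutator is concentrated at two places, and the weights make it very small there.

**Theorem 3.** *Let $m\ge2$ and $n\ge2m^2$. There are $c>0$ and matrices $X_t,Y_t\in\mathbf M_n(\mathbb R)$, $0<t<c$, of norm at most one, such that $\|[X_t,Y_t]\|=2t^{m+1}$ and*
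$$\|(X_t-\lambda I)w\|+\|(Y_t-\nu I)w\|\ge ct\,\|w\|\qquad(w\in\mathbb C^n,\ \lambda,\nu\in\mathbb C).\tag{6}$$
*Consequently, for $n\geq8$, a bound $C_n\varepsilon^{1/\theta}$ for the distance to $\mathcal T_n$ or to $\mathcal C_n$, valid for all pairs of norm at most one, requires $\theta>\sqrt{n/2}$.*

*Proof.* Index the standard basis $e_i$ by $i\in\mathbb Z/n$. Put $q=2m$ and write $\langle a,b\rangle=a+qb$ for the point in column $a$ and row $b$. The points with $-1\le a\le2m-2$ and $-1\le b\le m-2$ are distinct. They include the two triangles
$$H=\{\langle h+a,b\rangle:\ h\in\{0,m\},\ a,b\ge0,\ a+b\le m-2\}.$$
The columns $-1$ and $m-1$ avoid $H$ in rows $-1,\dots,m-1$. The rows $-1$ and $m-1$ avoid $H$ in columns $-1,\dots,2m-2$.

Put $\varphi(\langle h+a,b\rangle)=a+b$ on $H$, and $\varphi=m-1$ elsewhere. Put $\sigma(\langle a,-1\rangle)=-1$ for $0\le a\le m-1$, and $\sigma=1$ elsewhere. Define
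$$X_te_i=t^{1+\varphi(i)-\varphi(i+1)}e_{i+1},\qquad Y_te_i=\sigma(i)\,t^{1+\varphi(i)-\varphi(i+q)}e_{i+q}.$$
The exponent of a step is $0$ if $i\in H$, and at least $1$ otherwise. It equals $1$ if both ends of the step lie outside $H$. Hence both matrices have norm at most one for $0<t<1$. Moreover,
$$[X_t,Y_t]e_i=\big(\sigma(i)-\sigma(i+1)\big)\,t^{2+\varphi(i)-\varphi(i+q+1)}e_{i+q+1}.$$
This is nonzero only for $i=\langle h-1,-1\rangle$ with $h\in\{0,m\}$, where the exponent is $m+1$.

Suppose that (6) fails for every $c$. The infimum of its left side over $\lambda,\nu$ and unit vectors $w$ is a semialgebraic function of $t$. It is then smaller than $t^{1+\delta}$ for some rational $\delta>0$ and all small $t$. By the Tarski–Seidenberg principle, there are $w\in\mathbb K^n$ and $\lambda,\nu\in\mathbb K$ with
$$|w|=1,\qquad |(X_t-\lambda I)w|<|t|,\qquad |(Y_t-\nu I)w|<|t|.\tag{7}$$
We exclude three cases.

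*Case 1: $|\nu|>\max(|\lambda|,|t|)$.* Choose $i$ with $|w_i|=1$. Entry $i$ of the inequality for $Y_t$ forces $i-q\in H$ and $|w_{i-q}|=|\nu|$. Entry $i-q+1$ of the inequality for $X_t$ then gives $|\lambda w_{i-q+1}|=|\nu|$, which is impossible.

*Case 2: $|\lambda|\ge|\nu|$ and $|\lambda|>|t|$.* If $|w_i|=1$, the same reasoning gives $i-1\in H$, $|w_{i-1}|=|\lambda|$ and $|\nu w_{i-1+q}|=|\lambda|$. Hence $|w_{i-1+q}|=1$. By induction, $i-1+r(q-1)\in H$ for all $r\ge0$. But if $i-1=\langle h+a,b\rangle$, then $r=a+1$ gives the point $\langle h-1,a+b+1\rangle$, which is not in $H$.

*Case 3: $|\lambda|,|\nu|\le|t|$.* Let $\bar w,\alpha,\beta$ be the constant terms of $w,\lambda/t,\nu/t$. For $i\in H$, entry $i+1$ of the inequality for $X_t$ gives $\bar w_i=0$. For steps with both ends outside $H$, (7) gives
$$\bar w_i=\alpha\,\bar w_{i+1},\qquad \sigma(i)\,\bar w_i=\beta\,\bar w_{i+q}.\tag{8}$$
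So nonvanishing of $\bar w$ propagates forward along such steps.

Start where $\bar w\neq0$ and add $1$ until the next point lies in $H$. We arrive at a point $\langle h-1,b\rangle$ with $0\le b\le m-2$. Move up to row $m-1$ and then to the right, as far as column $m$. By (8), $\alpha\beta\ne0$ and $\bar w_{\langle m-1,m-1\rangle}\ne0$.

Now apply (8) along the two boundary paths of the square from $\langle-1,-1\rangle$ to $\langle m-1,m-1\rangle$. One path contains no vertical step with $\sigma=-1$, and the other contains exactly one. Thus
$$\alpha^m\beta^m\,\bar w_{\langle m-1,m-1\rangle}=\bar w_{\langle-1,-1\rangle}=-\alpha^m\beta^m\,\bar w_{\langle m-1,m-1\rangle},$$
a contradiction. This proves (6).

Every pair in $\mathcal T_n\supseteq\mathcal C_n$ has a common eigenvector, so its distance from $(X_t,Y_t)$ is at least $ct/2$. Hence $\theta\ge m+1$. Take $m=\lfloor\sqrt{n/2}\rfloor$. ∎

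## 4. A polynomial exponent for the distance to commuting matrices

In this section $Z=\mathcal C_n$. The commutator has more entries than $\mathcal C_n$ has codimension, so the count in Proposition 2 is not available. We replace it by duality on a finite cover of $\mathcal C_n$.

The *isospectral commuting variety* $\mathfrak X$ consists of commuting pairs together with an ordered list $(z_1,\dots,z_n)$ of their joint eigenvalues. It is irreducible and finite over $\mathcal C_n$. Let $\mathsf R$ be the coordinate ring of its normalization, and let $\mathsf S$ be the polynomial ring in the entries of $X$ and $Y$.

Let $\mathfrak F$ be the smooth variety of triples consisting of two matrices $X,Y$ and a complete flag invariant under both. On $\mathfrak F$, the commutator is a section of the vector bundle of matrices that are strictly triangular with respect to the flag. Let $\mathcal A$ be the Koszul complex of this section. We use the following results of Ginzburg.

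**Theorem 4.**

(a) [8, Thm. 1.3.4] *The variety $\operatorname{Spec}\mathsf R$ is Cohen–Macaulay, and its canonical sheaf is trivial.*

(b) [8, §§3.4, 4.5] *The hypercohomology of $\mathcal A$ is concentrated in degree zero, and $\mathbb H^0(\mathfrak F,\mathcal A)\cong\mathsf R$ as $\mathsf S$-modules.*

Fix $x$, $\ell$ and $F$ as in Section 2.3. Let $y_1,\dots,y_d$ be the linear forms given by the rows of $\ell$. Then $\mathsf R$ is finite over $\mathsf P=\mathbb C[y_1,\dots,y_d]$, and it is projective over $\mathsf P$ by Theorem 4(a). Specializing $y$ to $\ell x$ gives an algebra
$$\mathsf A=\mathsf R\otimes_{\mathsf P}\mathcal O,$$
which is finite and free over $\mathcal O$. Its $\mathbb K$-points $\tilde p$ are the points $p\in F$ with an ordering of their joint eigenvalues. By integrality, $|f(\tilde p)|\le1$ for all $f\in\mathsf A$.

**Lemma 5.** *There are $j_{\tilde p}\in\mathbb K$ with $|j_{\tilde p}|\le\rho_p^{-n^2}$ such that*
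$$\tau(f)=\sum_{\tilde p}j_{\tilde p}\,f(\tilde p)$$
*maps $\mathsf A$ to $\mathcal O$, and $g\mapsto\tau(g\,\cdot)$ is an isomorphism $\mathsf A\to\operatorname{Hom}_{\mathcal O}(\mathsf A,\mathcal O)$.*

*Proof.* Let $\mathbf D$ be the group of invertible diagonal matrices. The open part of $\mathfrak X$ on which the $z_a$ are distinct is the smooth variety
$$\mathfrak X^\circ=(\mathbf{Gl}_n/\mathbf D)\times\{z\in(\mathbb C^2)^n:z_a\ne z_b\text{ for }a\ne b\}.$$
It carries the nowhere vanishing top form $\Omega=\Omega_0\wedge d\lambda\wedge d\nu$. Here $\Omega_0$ is an invariant volume form on $\mathbf{Gl}_n/\mathbf D$, $d\lambda=\bigwedge_ad\lambda_a$ and $d\nu=\bigwedge_ad\nu_a$.

Every invertible regular function on $\mathfrak X^\circ$ is constant. Indeed, the second factor is the complement of a set of codimension two in affine space. The first factor is an image of $\mathbf{Sl}_n$, which has no nonconstant invertible functions. By Theorem 4(a), $\Omega$ is therefore a generator of the canonical module of $\mathsf R$.

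Duality for finite morphisms identifies the canonical module with $\operatorname{Hom}_{\mathsf P}(\mathsf R,\mathsf P)$. Under this identification $\Omega$ corresponds to
$$\tau(f)=\operatorname{Tr}(jf),\qquad j=\frac{\Omega}{dy_1\wedge\dots\wedge dy_d},$$
where $\operatorname{Tr}$ is the trace of the extension of fraction fields. (Both modules are reflexive, and in codimension one this is Dedekind's description of the different.) So $\tau$ generates $\operatorname{Hom}_{\mathsf P}(\mathsf R,\mathsf P)$ freely over $\mathsf R$, and this property is preserved by base change to $\mathcal O$.

By Lemma 2, all points $\tilde p$ lie in $\mathfrak X^\circ$, and $\ell$ is étale at them. Hence $\tau$ specializes to the stated sum, with $j_{\tilde p}=j(\tilde p)$.

It remains to bound $j(\tilde p)$. Put $\Delta(\lambda)=\prod_{a<b}(\lambda_a-\lambda_b)$ and $dX=\bigwedge_{a,b}dX_{ab}$. The Jacobian of the map $(g,\lambda)\mapsto g\operatorname{diag}(\lambda)g^{-1}$ is a constant multiple of $\Delta(\lambda)^2$. So, up to nonzero complex factors,
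$$\Omega=\frac{dX\wedge d\nu}{\Delta(\lambda)^2}=\frac{dY\wedge d\lambda}{\Delta(\nu)^2}.$$
We have $j(\tilde p)=\Omega(\xi_1,\dots,\xi_d)$, where $\xi_1,\dots,\xi_d$ is the basis of $T_p$ that $\ell$ maps to the standard basis. By Lemma 2, $|\xi_i|=1$ and $|d\lambda_a(\xi_i)|,|d\nu_a(\xi_i)|\le\rho_p^{-1}$. Together with Lemma 4(a), this gives
$$|j(\tilde p)|\le\frac{\rho_p^{-n}}{\max(|\Delta(\lambda)|,|\Delta(\nu)|)^2}\le\frac{\rho_p^{-n}}{|\Delta(\lambda)\Delta(\nu)|}\le\rho_p^{-n-n(n-1)}=\rho_p^{-n^2}.\qquad∎$$

**Proposition 3.** *Let $x=(X,Y)$ be a pair of upper triangular matrices over $\mathcal O$. There is $p\in\mathcal C_n(\mathbb K)$ with $|x-p|^{n^2+1}\le|[X,Y]|$.*

*Proof.* Let $\eta$ be an entry of $[X,Y]$ of largest absolute value. If $\eta=0$, take $p=x$. If $|\eta|=1$, take $p=0$. Assume now that $0<|\eta|<1$.

Together with the standard flag, $x$ defines a point with values in $\mathcal O/\eta\mathcal O$ of the zero scheme $\mathfrak Z\subset\mathfrak F$ of the commutator. There are natural maps of complexes $\mathcal O_{\mathfrak F}\to\mathcal A\to\mathcal O_{\mathfrak Z}$, whose composite is restriction. Apply $\mathbb H^0$, use Theorem 4(b), and evaluate at this point. We obtain an additive map $\phi:\mathsf R\to\mathcal O/\eta\mathcal O$ with
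$$\phi(hf)=h(x)\phi(f)\quad(h\in\mathsf S,\ f\in\mathsf R),\qquad \phi(f_0)=1\ \text{ for some }f_0\in\mathsf R.\tag{9}$$

By (9), $\phi$ induces an $\mathcal O$-linear map $\mathsf A\to\mathcal O/\eta\mathcal O$. Since $\mathsf A$ is free, this lifts to a linear map $\mathsf A\to\mathcal O$. By Lemma 5 the lift equals $\tau(g\,\cdot)$ for some $g\in\mathsf A$.

Let $h\in\mathsf S$ be one of the $2n^2$ coordinate functions. By (9),
$$\tau\big(g\,(h-h(x))f\big)\in\eta\mathcal O\qquad\text{for all }f\in\mathsf A.$$
By Lemma 5 again, $g\,(h-h(x))\in\eta\mathsf A$. Evaluating at $\tilde p$ and maximizing over $h$ gives $|g(\tilde p)|\,\rho_p\le|\eta|$. Since $\tau(gf_0)\equiv1$ modulo $\eta$, we conclude that
$$1=|\tau(gf_0)|\le\max_{\tilde p}|j_{\tilde p}|\,|g(\tilde p)|\le|\eta|\max_{p\in F}\rho_p^{-n^2-1}.$$
A point $p$ attaining the last maximum has the required property. ∎

Combining Propositions 2 and 3 gives the main theorem.

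**Theorem 5.** *Let $X,Y\in\mathbf M_n(\mathbb C)$ satisfy $\|X\|,\|Y\|\le1$. There are commuting matrices $X',Y'\in\mathbf M_n(\mathbb C)$ with*
$$\|X-X'\|,\ \|Y-Y'\|\le C_n\,\|XY-YX\|^{1/L},\qquad L=(4s+1)(n^2+1)\le9n^{5/2}.$$

*Proof.* By Lemma 1 it suffices to consider $X,Y\in\mathbf M_n(\mathcal O)$. Put $\varepsilon=|[X,Y]|\le1$. Proposition 2 gives $(X_1,Y_1,u,v)\in\mathcal M_n(\mathbb K)$ within $\varepsilon^{1/(2K)}$ of $(X,Y,0,0)$. Its entries lie in $\mathcal O$, and
$$|[X_1,Y_1]|=|u||v|\le\varepsilon^{1/K}.$$
By Theorem 1(c) and Section 2.1, a similarity from $\mathbf{Gl}_n(\mathcal O)$ makes $X_1$ and $Y_1$ upper triangular. It preserves all norms. Proposition 3 now gives a commuting pair within $\varepsilon^{1/L}$ of $(X_1,Y_1)$. Since $2K\le L$, this pair is also within $\varepsilon^{1/L}$ of $(X,Y)$. ∎

**Remark 1.** By Theorem 1(a), the same bound holds for the distance to the set of simultaneously diagonalizable pairs.

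## 5. Almost $R_n$-normal and almost $J_n$-normal matrices

Let $B=R_n$ or $B=J_n$, and let $\mathcal N(B)$ be the set of $B$-normal matrices. Since $B$ is unitary, $\|A^\star\|=\|A\|$. By [4, Thms. 5, 6, 8, 9], the matrices that are $B$-unitarily similar to an $X$-form or a four-diagonal form, respectively, are dense in $\mathcal N(B)$. An upper bound for the distance to $\mathcal N(B)$ is therefore also a bound for the distance to matrices with these canonical forms.

Put
$$\varepsilon(A)=\|AA^\star-A^\star A\|,\qquad \widehat B=\begin{bmatrix}&B\\B&\end{bmatrix}.$$
For $B=R_n$ we have $\widehat B=R_{2n}$.

**Theorem 6.**

(a) *If $\|A\|\le1$, then $\operatorname{dist}\big((A,A^\star),\mathcal T_n\big)\le C_n\,\varepsilon(A)^{1/(2K)}$.*

(b) *If $\|A\|\le1$, then $\operatorname{dist}\big(A\oplus A,\mathcal N(\widehat B)\big)\le C_n\,\varepsilon(A)^{1/L}$.*

(c) *Let $\mathcal K$ be a compact set of matrices $A$ for which every real eigenvalue of $A+A^\star$ is algebraically simple. Then $\operatorname{dist}(A,\mathcal N(B))\le C_{\mathcal K}\,\varepsilon(A)^{1/L}$ for all $A\in\mathcal K$.*

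*Proof.* Part (a) is a case of Theorem 2.

(b) Apply Theorem 5 to $(A,A^\star)$ to obtain a commuting pair $(X',Y')$. The matrix $X'\oplus(Y')^\star$ is within the required distance of $A\oplus A$. It commutes with its $\widehat B$-adjoint, which is $Y'\oplus(X')^\star$.

(c) By compactness it suffices to work near one matrix $A_0\in\mathcal K$. Write $A=S_1+iS_2$ with $B$-selfadjoint $S_1,S_2$. Then $\|[S_1,S_2]\|=\varepsilon(A)/2$.

For $A=A_0$, choose a contour in the upper half-plane that encloses the eigenvalues of $S_1$ lying there. Take also its mirror image and small circles centred at the real eigenvalues. For $A$ near $A_0$ these contours define uniformly bounded spectral projectors $P,P^\star,P_1,\dots,P_r$ of $S_1$ with sum $I$. Each $P_j$ is $B$-selfadjoint and has rank one. By the resolvent formula, all these projectors commute with $S_2$ up to $O(\varepsilon(A))$.

The restrictions of $S_1$ and $PS_2$ to the range of $P$ are uniformly bounded and have commutator $O(\varepsilon(A))$. The number $L$ increases with $n$, and matrices of size at most one commute. So Theorem 5 gives commuting approximants $X_1,X_2$ on this range, with error $O(\varepsilon(A)^{1/L})$. Extend them by zero on $\ker P$ and put
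$$S_a'=X_a+X_a^\star+\sum_{j=1}^rP_jS_aP_j,\qquad a=1,2.$$
These matrices are $B$-selfadjoint and commute, and $\|S_a-S_a'\|=O(\varepsilon(A)^{1/L})$. Thus $S_1'+iS_2'$ is the required $B$-normal matrix. ∎

In the Euclidean case the exponent $1/2$ works in every dimension [12]. No fixed exponent works for our two scalar products.

**Theorem 7.** *Let $n\ge16$ and $m=\lfloor\sqrt n/2\rfloor$. There are $c>0$ and matrices $A_t$, $0<t<c$, with $\|A_t\|\le1$ and $\varepsilon(A_t)\le t^{m+1}$, such that*
$$\operatorname{dist}\big(A_t,\mathcal N(B)\big)\ \ge\ \operatorname{dist}\big((A_t,A_t^\star),\mathcal T_n\big)\ \ge\ ct.$$
*In particular, the order $\sqrt n$ in Theorem 6(a) is optimal.*

*Proof.* The matrix $J_n$ is unitarily congruent to $iR_n$ [4, Sec. 4], so we may take $B=R_n$. The first inequality holds because a $B$-normal matrix and its adjoint form a commuting pair.

Let $k=\lfloor n/2\rfloor\ge2m^2$, and take $X_t,Y_t\in\mathbf M_k(\mathbb R)$ from Theorem 3. Following the usual embedding of matrix pairs [9], put
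$$4A_t=(X_t+3I)\oplus[0]\oplus Y_t^\star,\qquad\text{so that}\qquad 4A_t^\star=Y_t\oplus[0]\oplus(X_t+3I)^\star.$$
The adjoints of the blocks refer to $R_k$, and the middle block is omitted for even $n$. The bounds for $\|A_t\|$ and $\varepsilon(A_t)$ follow from Theorem 3.

Suppose that $(X',Y')\in\mathcal T_n$ is within a small distance $\delta$ of $(4A_t,4A_t^\star)$. On the circle of radius $3/2$ about $3$, the resolvent of $4A_t$ has norm at most $2$. The spectral projector $P$ of $X'$ for this circle is therefore within $O(\delta)$ of $I_k\oplus0$, uniformly in $t$.

Since $P$ is a polynomial in $X'$, the matrices $X'$ and $PY'P$ are simultaneously triangularizable. Both preserve the range of $P$, so they have a common unit eigenvector in that range. Its first $k$ entries form a vector of norm $1-O(\delta)$ for which the left side of (6) is $O(\delta)$, with suitable $\lambda$ and $\nu$. Hence $\delta$ is at least a constant multiple of $t$. ∎

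## 6. Conclusion

For arbitrary $n\times n$ matrices of norm at most one, the distance to a commuting pair satisfies a Hölder bound in the commutator whose reciprocal exponent is polynomial in $n$. For the distance to a simultaneously triangularizable pair, the best reciprocal exponent has order exactly $\sqrt n$. The same order holds for the pairs $(A,A^\star)$ of the perplectic and the symplectic scalar product.

Two questions remain open here. The best reciprocal exponent for commuting pairs lies between $\sqrt{n/2}$ and $9n^{5/2}$ for $n\ge8$, and we have not determined its order. For $B$-normal approximation we proved a polynomial exponent only after doubling, or away from multiple real eigenvalues of $A+A^\star$. Our counting and duality arguments produce complex solutions, and removing these restrictions would require solutions that also respect the adjoint.
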